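# STEIN'S PHENOMENON UNDER UNKNOWN CORRELATIONS

Claude

*Autonomous unpublished manuscript*

A Gaussian vector in $\mathbb R^d$ with known variances and unknown correlations is observed once. We ask when a single estimator of the mean can improve on the observation for all means and all correlation matrices in a given class. For every compact class of nonsingular correlation matrices the answer is $d\ge3$, as for independent data. If the correlations are only known to be at most $\mu$ in absolute value, the critical dimension is finite for every $\mu<1$ and lies between $2(1-\mu)^{-1/2}$ and $2+3(1-\mu)^{-1/2}$. The customary shrinkage rules cannot achieve this: spherically symmetric rules fail in every dimension once $\mu\ge1/2$, and gradient rules need a dimension exponential in $1/(1-\mu)$.

*Key words and phrases.* Admissibility, Stein estimation, correlated data, critical dimension, differential inequalities.

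## 1. Introduction

Consider a single observation

$$y=\theta+\xi,\qquad \xi\sim\mathcal N_d(0,Q),\tag{1}$$

where $\theta\in\mathbb R^d$ is to be estimated, and $Q$ is only known to belong to a class $\mathcal Q$ of positive definite matrices. We say that an estimator $\hat\theta=\hat\theta(y)$ *dominates $y$ on $\mathcal Q$* if

$$\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E\|y-\theta\|^2=\operatorname{tr}Q\qquad\text{for all }\theta\in\mathbb R^d,\ Q\in\mathcal Q,$$

with strict inequality somewhere. If there is no such estimator, $y$ is *admissible on $\mathcal Q$*.

Model (1) is the building block of the adaptive predictor of Goldenshluger and Tsybakov (2001). Their Lemma 7 assumes that the entries of $Q-I$ are bounded by $\mu<1/6-2/(3d)$, and shows that Stein's rule then has the risk of the linear oracle up to a remainder $7\mu d+4$. Because of the remainder, this bound does not guarantee that shrinkage does no harm. We ask how much unknown correlation is compatible with such a guarantee, if the estimator may be chosen freely.

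For spherically symmetric rules $\psi(\|y\|)y$ the answer follows from Bock (1975): they can improve on $y$ if and only if $\operatorname{tr}Q>2\lambda_{\max}(Q)$. With unit variances and correlations bounded by $\mu$, this means $\mu<(d-2)/(2d-2)$, which is below $1/2$ in every dimension. We know of no earlier domination result for this class beyond Bock's range.

Estimators that dispense with Bock's condition have been constructed when $Q$ is known [Berger (1976), Tan (2015)], or when an independent Wishart matrix is available [Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1986)]. Brown (1975) studies domination under a loss with incompletely specified weights. His problem leads to the same differential inequality as ours, with diagonal matrices, and we claim no novelty for diagonal classes. Thresholding and empirical Bayes methods for correlated sequences are treated by Johnstone and Silverman (1997) and Han and Zhang (2026).

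We show that Bock's condition is a limitation of spherical rules only. When the variances are known, dimension three suffices for every compact class of nonsingular correlation matrices, however ill conditioned. Under an entrywise bound $\mu$ on the correlations, the tolerable value of $\mu$ depends on the type of rule:

| Type of rule | Critical correlation | Source |
|---|---|---|
| spherically symmetric | $\mu=(d-2)/(2d-2)$ | Bock (1975) |
| gradient, $y-\nabla\phi(y)$ | $1-\mu\asymp1/\ln d$ | Theorem 4 |
| arbitrary | $1-\mu\asymp1/d^2$ | Theorem 2 |

For $d=3$ the critical correlation for arbitrary rules is exactly $1/2$. For $d\ge4$ we determine its order but not its exact value.

The link between admissibility and differential inequalities goes back to Stein (1956, 1981) and Brown (1971). The new difficulty is to find one vector field $h$ with $\operatorname{tr}(Q\,Dh)>0$ for all $Q\in\mathcal Q$. Our starting point is that, if $Q_{ii}=Q_{jj}$, this trace vanishes for every field $(e_i+e_j)F(x_i-x_j)$, whatever the correlations are. Such fields are not gradients unless $F$ is constant.

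Section 2 states the results, Section 3 develops the tools, and Section 4 contains the proofs. A Liouville theorem and two examples are placed in the Appendix.

## 2. Estimators and main results

All dominating estimators constructed below improve strictly on $y$ at every $(\theta,Q)$. The first result uses two assumptions.

**Assumption 1.** The eigenvalues of the matrices in $\mathcal Q$ are bounded away from $0$ and $\infty$.

**Assumption 2.** There are nonzero $a,b\in\mathbb R^d$ such that $a^\top Qb=0$ for all $Q\in\mathcal Q$.

Assumption 2 holds for every class of correlation matrices, with $a=e_1+e_2$ and $b=e_1-e_2$. More generally, it holds if the ratio of two variances is known, or if one correlation is known to vanish.

**Theorem 1.** *Under Assumptions 1 and 2, $y$ is dominated on $\mathcal Q$ if and only if $d\ge3$. For $d=3$ and an arbitrary class $\mathcal Q$ of nonsingular correlation matrices, $y$ is dominated if and only if $\inf_{Q\in\mathcal Q}\det Q>0$.*

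The single linear constraint in Assumption 2 is essential. On the class $\{\kappa I\preceq Q\preceq I\}$ no estimator dominates $y$ unless $d>1+1/\kappa$ (Example 1 in the Appendix).

For $0\le\mu<1$, let $\mathcal C_d(\mu)$ be the class of positive definite matrices with $Q_{ii}=1$ and $|Q_{ij}|\le\mu$ for $i\ne j$. This class violates Assumption 1 as soon as $\mu\ge1/(d-1)$.

**Theorem 2.** *Let $d\ge2$.*

(i) *If $\mu\ge\cos(\pi/d)$, then $y$ is admissible on $\mathcal C_d(\mu)$.*

(ii) *If $(1-\mu)(d-1)>1$ or $(1-\mu)(d^2-1-2\ln d)>9$, then $y$ is dominated on $\mathcal C_d(\mu)$.*

Let $d_*(\mu)$ be the least dimension in which $y$ is dominated on $\mathcal C_d(\mu)$. Domination persists in all higher dimensions, because additional coordinates can be left unchanged. Since $\arccos\mu\le\frac\pi2\sqrt{1-\mu}$ and $d^2-1-2\ln d>(d-1)^2$, Theorem 2 gives

$$\frac2{\sqrt{1-\mu}}\le\frac{\pi}{\arccos\mu}<d_*(\mu)<2+\frac3{\sqrt{1-\mu}}.$$

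It also gives $d_*=3$ for $\mu<1/2$, $d_*=4$ for $1/2\le\mu<2/3$, and $7\le d_*(0.9)\le10$.

The first condition in (ii) is exactly twice Bock's bound on $\mu$. It is attained by a rule in closed form, which also tolerates uncertain variances. Fix $V\ge1$ and an integer $k\ge1$. Let $M$ be the $k$th largest of $|y_1|,\dots,|y_d|$, put $\bar y_i=\operatorname{sign}(y_i)\min(|y_i|,M)$, and define

$$\hat\theta_i=y_i-\frac{(1-\mu)^2\Delta}{d}\cdot\frac{\bar y_i}{M\,(M-\mu|\bar y_i|)},\qquad \Delta=d-1-\frac{k+V-1}{1-\mu}.\tag{2}$$

Truncation at an order statistic was proposed, for independent data, by Stein (1981). The factor $M-\mu|\bar y_i|$ is what protects (2) against correlations.

**Theorem 3.** *Let $\Delta>0$. For every $\theta$, and every positive definite $Q$ with $1\le Q_{ii}\le V$ and $|Q_{ij}|\le\mu<1$ for $i\ne j$, the estimator (2) satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\le\operatorname{tr}Q-\frac{(1-\mu)^2k\,\Delta^2}{d\,(\|\theta\|^2+\operatorname{tr}Q)}.\tag{3}$$

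For $V=1$, $k\sim(1-\mu)d/3$ and $d\to\infty$, the gain in (3) is asymptotic to

$$\frac4{27}(1-\mu)^3\,\frac{d^2}{\|\theta\|^2+d}.$$

Thus, for every $\mu<1$, a fixed fraction of the gain of the linear oracle is obtained at all $\theta$, with no remainder term. For the class of Goldenshluger and Tsybakov (2001), in which the variances are perturbed too, we obtain the exact threshold in large dimension.

**Corollary 1.** *On the class of positive definite $Q$ with $\max_{i,j}|Q_{ij}-\delta_{ij}|\le\mu$, the estimator $y$ is dominated if $\mu<(d-2)/(2d-1)$. It is admissible in every dimension if $\mu\ge1/2$.*

Call $y-g(y)$ a *gradient rule* if $\partial_ig_j=\partial_jg_i$ in the sense of distributions. Examples are spherically symmetric and blockwise Stein rules, the rules $y+\nabla\ln f(y)$ of Stein (1981), posterior means computed under the working covariance $I$, and least squares with a fixed convex penalty.

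**Theorem 4.** *There is an absolute constant $c_*>0$ such that the following holds for $d\ge3$.*

(i) *If $(1-\mu)\ln d\le c_*$, then no gradient rule dominates $y$ on $\mathcal C_d(\mu)$.*

(ii) *If $(1-\mu)\ln d\ge\ln81$, then some gradient rule does.*

**Remark.** We do not know whether $\cos(\pi/d)$ is the exact threshold in Theorem 2 for $d\ge4$. That bound comes from a matrix of rank two in the closure of $\mathcal C_d(\mu)$. Example 2 in the Appendix shows that, for other classes of correlation matrices, such matrices are not the only obstruction.

## 3. The main tools

### 3.1. *Reduction to a differential inequality*

For a vector field $h$ with Jacobian matrix $Dh$, write

$$\operatorname{div}_Qh=\operatorname{tr}(Q\,Dh).$$

For a scalar function $f$ we have $\operatorname{div}_Q(fh)=f\operatorname{div}_Qh+h^\top Q\nabla f$.

**Lemma 1.** *Let $h$ be locally Lipschitz outside a finite union of subspaces of codimension at least three. Suppose that $\omega>0$, $\mathbb E\,\omega(y)<\infty$, and almost everywhere*

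$$\|h\|^2\le C\omega,\qquad\|Dh\|\le C'\omega,\qquad\operatorname{div}_Qh\ge c\,\omega,$$

*with positive constants $c,C,C'$. Then $y-(c/C)h(y)$ has risk at most $\operatorname{tr}Q-(c^2/C)\,\mathbb E\,\omega(y)$.*

*Proof.* The field $h$ is absolutely continuous on almost every line of any given direction. Hence the identity of Stein (1981), $\mathbb E\,\xi^\top h(y)=\mathbb E\operatorname{div}_Qh(y)$, applies. The risk of $y-th(y)$ is therefore $\operatorname{tr}Q-2t\,\mathbb E\operatorname{div}_Qh+t^2\,\mathbb E\|h\|^2$. Take $t=c/C$. $\square$

Conversely, any dominating estimator yields a pointwise inequality, valid for all $Q$ at once.

**Lemma 2.** *Let $y-g(y)$ dominate $y$ on a bounded class $\mathcal Q$. Then there are a smooth field $h$ and a continuous function $\rho>0$ such that*

$$\|h\|^2\le\rho\le2\operatorname{div}_Qh\quad\text{on }\mathbb R^d,\quad\text{for all }Q\text{ in the closure of }\mathcal Q.\tag{4}$$

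*For a gradient rule, $h$ is a gradient.*

*Proof.* Domination means $\mathbb E\|g\|^2\le2\,\mathbb E\,\xi^\top g$, and so $\mathbb E\|g\|^2\le4\operatorname{tr}Q$ for all $\theta$. Consequently the integrals of $\|g\|^2$ over unit balls are uniformly bounded, and Gaussian convolutions of $g$ and $\|g\|^2$ are smooth with bounded derivatives.

Let $\varphi_Q$ be the $\mathcal N_d(0,Q)$ density. Differentiating it, we can write the domination inequality as

$$\|g\|^2*\varphi_Q\le2\operatorname{div}_Q(g*\varphi_Q).$$

Choose $s$ with $Q\prec sI$ on $\mathcal Q$, and convolve both sides with $\varphi_{sI-Q}$. This gives $\rho\le2\operatorname{div}_Qh$, where $\rho=\|g\|^2*\varphi_{sI}$ and $h=g*\varphi_{sI}$ do not depend on $Q$. The inequality extends to the closure by continuity.

Jensen's inequality gives $\|h\|^2\le\rho$, and $\rho>0$ because $g$ is not zero almost everywhere. Finally, convolution preserves the relations $\partial_ig_j=\partial_jg_i$. $\square$

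### 3.2. *An obstruction of rank two*

**Lemma 3.** *If the closure of a bounded class $\mathcal Q$ contains a matrix of rank at most two, then $y$ is admissible on $\mathcal Q$.*

*Proof.* Write the matrix as $BB^\top$, with $B$ of size $d\times2$, and suppose that (4) holds. For $t\in\mathbb R^2$ put $f(t)=B^\top h(Bt)$ and $\tilde\rho(t)=\rho(Bt)$. Then $\tilde\rho\le2\operatorname{div}f$ and $\|f\|^2\le\|B\|^2\tilde\rho$. For Lipschitz $\chi$ with compact support,

$$\int\tilde\rho\chi^2\le-4\int\chi f^\top\nabla\chi\le4\|B\|\Big(\int\tilde\rho\chi^2\Big)^{1/2}\Big(\int\|\nabla\chi\|^2\Big)^{1/2}.$$

Take $\chi=(1-\ln_+\|t\|/\ln R)_+$, for which $\int\|\nabla\chi\|^2=2\pi/\ln R$. Letting $R\to\infty$ contradicts $\tilde\rho>0$. $\square$

### 3.3. *A field whose divergence is a square*

Let $d\ge2$, $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$ and $N(x)=\|x\|_\infty=\max_{a\in\mathcal A}a^\top x$. The maximizer $a_*=a_*(x)$ is unique for almost all $x$. Put

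$$z_a=\exp(a^\top x-N),\qquad S=\sum_{a\in\mathcal A}z_a,\qquad Z=\sum_{a\in\mathcal A}z_a\,a,$$

and define

$$H=\max(S,2)\,Z-(4-2S)_+\,a_*.$$

Near a point where $a_*$ is not unique we have $S>2$, so the last term vanishes there. Hence $H$ is bounded and Lipschitz.

For a correlation matrix $Q$ put $q_a=1-a^\top Qa_*$ and $J=\sum_az_aq_a$. If $Q\in\mathcal C_d(\mu)$, then $q_{a_*}=0$ and $1-\mu\le q_a\le2$ for $a\ne a_*$. Since $z_{a_*}=1$ and $\sum_aa=0$,

$$\sum_aq_a=2d,\qquad(1-\mu)(S-1)\le J\le2(S-1).\tag{5}$$

**Lemma 4.** *For every correlation matrix $Q$, almost everywhere,*

$$\operatorname{div}_QZ=J,\qquad\operatorname{div}_QH\ge J^2\,\mathbf 1\{S>2\},\tag{6}$$

$$a_*^\top QZ\le S,\qquad a_*^\top QH\le4(S-1)+(S-2)_+^2.\tag{7}$$

*Proof.* Let $W=Sa_*-Z$. Since $\nabla z_a=z_a(a-a_*)$ and $a^\top Qa=1$, we have

$$\nabla S=-W,\qquad\operatorname{div}_QZ=\sum_az_a\,a^\top Q(a-a_*)=J=a_*^\top QW.$$

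On $\{S<2\}$ we have $H=2Z+(2S-4)a_*$, so $\operatorname{div}_QH=2J-2J=0$. On $\{S>2\}$ we have $H=SZ$, so

$$\operatorname{div}_QH=S\,a_*^\top QW-Z^\top QW=W^\top QW\ge(a_*^\top QW)^2=J^2,$$

by the Cauchy–Schwarz inequality. This proves (6).

Next, $a_*^\top QZ=S-J\le S$. Hence $a_*^\top QH$ is at most $4(S-1)$ if $S\le2$, and at most $S^2=4(S-1)+(S-2)^2$ otherwise. $\square$

Near the origin $J^2$ is about $4d^2$, while the linear term in (7) has a coefficient that does not depend on $d$. This is the source of the order $d^{-2}$ in Theorem 2.

### 3.4. *A field in three dimensions*

**Lemma 5.** *For each $\kappa\in(0,1]$ there is a locally Lipschitz field $h$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree $-1$, such that $\operatorname{div}_Qh\ge\|x\|^{-2}$ almost everywhere whenever $\kappa I\preceq Q\preceq I$ and $Q_{12}=0$.*

The construction is given in the next section.

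## 4. Proofs

**Proof of Lemma 5.** Write $x=(u,v,w)$, $r=\|x\|$ and $\eta=\kappa/3$. For $\tau>0$, to be chosen last, put

$$F=(v^2+\tau^2r^2)^{-1/2},\qquad G=\operatorname{arsinh}\frac v{\tau r},\qquad B=(\eta r-|u|-|v|)_+,$$

and let $A$ be $u/(\eta r)$ truncated to $[-1,1]$. We take $h=h^1+h^2+h^3+h^4$, where

$$h^1=AF\,e_1,\qquad h^2=-\frac{GB}{r^2}\,e_2,\qquad h^3=\frac{vF}{\kappa r}\,e_2,\qquad h^4=\nabla\cosh\frac{Kw}r.$$

The first three fields create an arbitrarily large divergence on the cone $P=\{B>0\}$, at a bounded cost elsewhere. The fourth transfers part of it to the complement of $P$.

All four fields are homogeneous of degree $-1$, so we evaluate derivatives at $r=1$. Let $\partial$ and $\partial'$ denote differentiation along $Qe_1$ and $Qe_2$. Then $\operatorname{div}_Q(fe_1)=\partial f$ and $\operatorname{div}_Q(fe_2)=\partial'f$. The assumptions on $Q$ give

$$\partial v=\partial'u=0,\qquad\kappa\le\partial u,\ \partial'v\le1,\qquad|\partial r|,\ |\partial'r|\le1.$$

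In particular, $\kappa-|v|\le\partial'(v/r)\le2$. Put $E=\tau^2F^3$, and note that $|v|E\le1$.

*Step 1.* Since $\partial v=0$, we have $|\partial F|\le E$. On $\{|u|<\eta\}$, which contains $P$, we have $\partial A\ge(\kappa-\eta)/\eta=2$. Elsewhere $\partial A=0$. Therefore

$$\operatorname{div}_Qh^1\ge2F\,\mathbf 1_P-E.$$

*Step 2.* We have $\partial'G=F\,\partial'(v/r)\le2F$ and $0\le B\le\eta$. On $P$, since $\partial'u=0$,

$$\partial'(B/r^2)=(\eta-2B)\,\partial'r-\operatorname{sign}(v)\,\partial'v.$$

As $G$ has the sign of $v$, it follows that

$$\operatorname{div}_Qh^2\ge\big[(\kappa-\eta)|G|-2\eta F\big]\mathbf 1_P\ge(\eta|G|-F)\,\mathbf 1_P.$$

*Step 3.* Write $vF=\psi(v/r)$, where $\psi(t)=t(t^2+\tau^2)^{-1/2}$. Then $|\psi|\le1$ and $\psi'(v)=E$, so

$$\operatorname{div}_Qh^3\ge\kappa^{-1}\big[(\kappa-|v|)E-1\big]\ge E-2/\kappa.$$

*Step 4.* Let $t=w/r$. Then

$$\operatorname{div}_Qh^4=K^2\cosh(Kt)\,\nabla t^\top Q\nabla t+K\sinh(Kt)\operatorname{tr}(QD^2t).$$

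The last trace is bounded by an absolute constant. Outside $P$ we have $\|\nabla t\|^2=u^2+v^2\ge\eta^2/2$. Hence we can fix $K=K(\kappa)$ so that $\operatorname{div}_Qh^4\ge1+2/\kappa$ outside $P$. On $P$ we have $\operatorname{div}_Qh^4\ge-C(\kappa)$.

Adding the four bounds gives $\operatorname{div}_Qh\ge1$ outside $P$, and

$$\operatorname{div}_Qh\ge F+\eta|G|-2/\kappa-C(\kappa)\qquad\text{on }P.$$

If $|v|\le\sqrt\tau$, then $F\ge(\tau+\tau^2)^{-1/2}$. Otherwise $|G|\ge\operatorname{arsinh}\tau^{-1/2}$. So the right-hand side is at least $1$ throughout $P$ when $\tau$ is small enough. $\square$

**Proof of Theorem 1.** For $d\le2$ apply Lemma 3. Let $d\ge3$. The vectors $a,b$ in Assumption 2 are linearly independent, because $Q$ is positive definite. Take them as the first two rows of a $3\times d$ matrix $L$ of rank three. After multiplying $L$ by a constant, all the matrices $LQL^\top$, $Q\in\mathcal Q$, satisfy the hypotheses of Lemma 5 with a common $\kappa$.

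With $h$ from that lemma, put $\tilde h(x)=L^\top h(Lx)$. Then

$$\operatorname{div}_Q\tilde h(x)=(\operatorname{div}_{LQL^\top}h)(Lx)\ge\|Lx\|^{-2},$$

and Lemma 1 applies with $\omega=\|Lx\|^{-2}$ and constants independent of $Q$.

For $3\times3$ correlation matrices, $\inf\det Q>0$ implies Assumption 1. If $\inf\det Q=0$, Lemma 3 applies. $\square$

**Proof of Theorem 3.** Define $M$ and $\bar x$ for $x\in\mathbb R^d$ as in (2), and put

$$h_i(x)=\frac{\bar x_i}{M(M-\mu|\bar x_i|)}.$$

This field is locally Lipschitz on $\{M>0\}$, with $\|h\|^2\le d(1-\mu)^{-2}M^{-2}$ and $\|Dh\|\le C'M^{-2}$. The set $\{M=0\}$ is a union of coordinate subspaces of codimension $d-k+1$, which is at least three because $\Delta>0$. Since $M$ is comparable to the distance to this set, $\mathbb EM^{-2}<\infty$.

Take $x$ with distinct nonzero $|x_i|$, and let $M=|x_j|$. Each $h_i$ depends locally only on $x_i$ and $x_j$. We bound its contribution $\sum_lQ_{il}\partial_lh_i$ to $\operatorname{div}_Qh$.

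If $|x_i|<M$, then

$$\partial_ih_i=\frac1{(M-\mu|x_i|)^2},\qquad\mu|\partial_jh_i|=\frac{\mu|x_i|(2M-\mu|x_i|)}{M^2(M-\mu|x_i|)^2}=\partial_ih_i-\frac1{M^2}.$$

So each of these $d-k$ coordinates contributes at least $M^{-2}$.

For the other coordinates $h_i=\operatorname{sign}(x_i)/[(1-\mu)M]$. The $k-1$ coordinates with $|x_i|>M$ contribute at least $-\mu/[(1-\mu)M^2]$ each, and coordinate $j$ contributes at least $-V/[(1-\mu)M^2]$. Altogether,

$$M^2\operatorname{div}_Qh\ge d-k-\frac{(k-1)\mu+V}{1-\mu}=\Delta.$$

Apply Lemma 1 with $\omega=M^{-2}$. Since $kM^2\le\|y\|^2$, Jensen's inequality gives $\mathbb EM^{-2}\ge k/(\|\theta\|^2+\operatorname{tr}Q)$, and (3) follows. $\square$

**Proof of Corollary 1.** For $\mu<1/2$, apply Theorem 3 to $y/\sqrt{1-\mu}$, with $k=1$, $V=(1+\mu)/(1-\mu)$, and $\mu/(1-\mu)$ in place of $\mu$. Then $\Delta=d-1-(1+\mu)/(1-2\mu)$, which is positive exactly when $\mu<(d-2)/(2d-1)$.

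For $\mu\ge1/2$, the closure of the class contains the matrix with all entries equal to $1/2$, and Lemma 3 applies. $\square$

**Proof of Theorem 2.** (i) The matrix $Q^0$ with entries $\cos(\pi(i-j)/d)$ is the Gram matrix of $d$ unit vectors in the plane. Its off-diagonal entries are at most $\cos(\pi/d)$ in absolute value. Thus $(1-t)Q^0+tI\in\mathcal C_d(\mu)$ for $0<t\le1$, and Lemma 3 applies.

(ii) The first condition is covered by Theorem 3 with $k=V=1$. Assume the second, that is, $(1-\mu)b_d>9$ with $b_d=d^2-1-2\ln d$. We use the notation of Section 3.3.

*Step 1: damping.* For $0<\tau<(1-\mu)^2$ put

$$\alpha=\frac{4\tau}{1-\mu-\tau},\qquad\gamma=1-\frac\tau{(1-\mu)^2},\qquad G=e^{-\tau N}(H+\alpha Z).$$

Since $\nabla N=a_*$, relations (5)–(7) give

$$e^{\tau N}\operatorname{div}_QG\ge J^2\mathbf 1\{S>2\}-4\tau(S-1)-\tau(S-2)_+^2+\alpha(1-\mu)(S-1)-\alpha\tau S.$$

By the choice of $\alpha$, the terms proportional to $S-1$ cancel. Moreover, $(S-2)_+\le J/(1-\mu)$ by (5). Hence

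$$\operatorname{div}_QG\ge e^{-\tau N}\big[\gamma J^2\mathbf 1\{S>2\}-\alpha\tau\big].\tag{8}$$

*Step 2: averaging over scales.* Put

$$h^0(x)=\int_0^\infty G(\lambda x)\,d\lambda.$$

Both $G$ and $DG$ are $O(e^{-\tau N})$. Therefore $h^0$ is locally Lipschitz off the origin and homogeneous of degree $-1$, and we may differentiate under the integral almost everywhere. Fix such a point $x$, scaled so that $N(x)=1$. The vector $a_*$ and the numbers $q_a$ are constant along the ray through $x$. By (8),

$$\operatorname{div}_Qh^0(x)\ge\gamma\int_0^\infty\lambda e^{-\tau\lambda}J(\lambda x)^2\,\mathbf 1\{S(\lambda x)>2\}\,d\lambda-\frac4{1-\mu-\tau}.\tag{9}$$

The numbers $q_a/(2d)$ form a probability distribution on $\mathcal A$. Jensen's inequality gives $J(\lambda x)\ge2d\,e^{-\lambda\zeta}$, where

$$\zeta=\frac1{2d}\sum_aq_a(1-a^\top x)=1+\frac{x^\top Qa_*}d\ge0.$$

Here we used $\sum_aa=0$ and $\sum_aaa^\top=2I$.

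Let $t=\zeta+\tau/2$. For $\lambda<t^{-1}\ln d$ we have $J(\lambda x)>2$, and then $S(\lambda x)>2$ by (5). So the integral in (9) is at least

$$4d^2\int_0^{t^{-1}\ln d}\lambda e^{-2\lambda t}\,d\lambda=\frac{b_d}{t^2}\ge b_d\Big[\frac49-\frac{16}{27}\Big(t-\frac32\Big)\Big].\tag{10}$$

The last step bounds the convex function $t^{-2}$ by its tangent at $3/2$.

*Step 3: removing the dependence on $\zeta$.* At the same point,

$$\operatorname{div}_Q(x/N^2)=d-2x^\top Qa_*=-2d\,(\zeta-3/2).$$

Define

$$h=h^0-\frac{8\gamma b_d}{27d}\cdot\frac x{N^2}.$$

This field does not depend on $Q$. By (9), (10) and homogeneity,

$$N^2\operatorname{div}_Qh\ge\gamma b_d\Big(\frac49-\frac{8\tau}{27}\Big)-\frac4{1-\mu-\tau}$$

almost everywhere, for every $Q\in\mathcal C_d(\mu)$. As $\tau\to0$, the right-hand side tends to $4b_d/9-4/(1-\mu)>0$. Fix $\tau$ for which it is positive. Since $b_d>9$ implies $d\ge4$, Lemma 1 applies with $\omega=N^{-2}$. $\square$

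**Proof of Theorem 4.** (i) Suppose that a gradient rule dominates $y$. Then (4) holds with $h=\nabla\phi$. Put $U=\exp(-\phi/(2d))$. Since $Q\preceq dI$,

$$\operatorname{tr}(QD^2U)\le\frac U{2d}\Big[\frac12\|h\|^2-\operatorname{div}_Qh\Big]\le0\qquad\text{for all }Q\in\mathcal C_d(\mu).$$

By Lemma 6 in the Appendix, $U$ is constant. Then $h=0$, which contradicts $\rho>0$ in (4).

(ii) Let $p=2/(1-\mu)$, $\sigma^2=\|x\|^2/d$, and

$$h=\nabla\big(\ln\|x\|_p+\sigma^2\|x\|_p^{-2}\big).$$

This field is $C^1$ off the origin and homogeneous of degree $-1$. We work at $\|x\|_p=1$, where $\sigma\le d^{-1/p}\le1/9$.

Put $n=\nabla\ln\|x\|_p$, so that $|n_i|=|x_i|^{p-1}$, and $m=\sum_i|x_i|^{p-2}\ge1$. Then $\|n\|^2\le1$, and $\|n\|_1^2\le m$ by the Cauchy–Schwarz inequality. Hence $n^\top Qn\le\mu m+1-\mu$, and

$$\operatorname{div}_Qn=(p-1)m-p\,n^\top Qn\ge m-2.$$

Also $|x^\top Qn|\le\|x\|_1\|n\|_1\le d\sigma m$. Therefore

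$$\operatorname{div}_Qh=(1-2\sigma^2)\operatorname{div}_Qn+2-\frac8d\,x^\top Qn+4\sigma^2n^\top Qn\ge(1-2\sigma^2-8\sigma)\,m\ge\frac7{81}.$$

Lemma 1 with $\omega=\|x\|_p^{-2}$ completes the proof. $\square$

## APPENDIX

We derive a Liouville theorem from a three-spheres inequality, following the scheme used for Pucci's operators by Cutrì and Leoni (2000). The barrier is specific to $\mathcal C_d(\mu)$.

**Lemma 6.** *There is an absolute constant $c_*>0$ with the following property. Let $d\ge3$ and $(1-\mu)\ln d\le c_*$. If a positive function $U\in C^2(\mathbb R^d)$ satisfies $\operatorname{tr}(QD^2U)\le0$ for all $Q\in\mathcal C_d(\mu)$, then $U$ is constant.*

*Proof.* Below, $c_0$ and $C$ denote positive absolute constants. Let $\beta=K\ln d$, with an absolute constant $K\ge4$ to be chosen. Put

$$u(x)=\frac1\beta\ln\sum_ie^{\beta x_i},\qquad v(x)=-\frac1\beta\ln\sum_ie^{-\beta x_i},\qquad W=\Psi(u,v)=(u^4+v^4)^{1/8}.$$

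Then $u>v$ and $N\le\max(|u|,|v|)\le N+1$, where $N=\|x\|_\infty$. In particular,

$$W\ge\sqrt N\ \text{ everywhere},\qquad W\le2^{1/8}\sqrt5<5/2\ \text{ on }\{N\le4\}.\tag{11}$$

We claim that, if $c_*$ is small, then for each $x$ with $1\le N\le16$ there is $Q\in\mathcal C_d(\mu)$ with $\operatorname{tr}(QD^2W(x))<0$.

The second derivative of $\Psi$ in the direction $(\operatorname{sign}u,\operatorname{sign}v)$, with either sign taken at zero, equals

$$\tfrac14(u^4+v^4)^{-15/8}\big[6(u^4+v^4)(u^2+v^2)-7(|u|^3+|v|^3)^2\big].$$

For $\{|u|,|v|\}=\{1,t\}$ with $0\le t\le1$, the bracket is at most $-1+6t^2-8t^3\le-1/2$. So this derivative is at most $-c_0$ in the range under consideration. We now choose a vector $s\in\{-1,1\}^d$ along which $W$ is strictly concave.

If $uv\ge0$, take $s=(1,\dots,1)$. Along $s$ both $u$ and $v$ are linear with slope one, so $\partial_s^2W\le-c_0$.

If $v<0<u$, then $u-v\ge1$. Take $s_i=1$ if $x_i\ge(u+v)/2$, and $s_i=-1$ otherwise. The weights $e^{\beta(x_i-u)}$ sum to one, and those with $s_i=-1$ sum to at most $\epsilon=de^{-\beta/2}$. Now $\partial_su$ is the mean of the $s_i$ under these weights, and $\partial_s^2u$ is $\beta$ times their variance. The same reasoning applies to $v$, and we obtain

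$$|\partial_su-1|,\ |\partial_sv+1|\le2\epsilon,\qquad|\partial_s^2u|,\ |\partial_s^2v|\le4\beta\epsilon.$$

Thus $\partial_s^2W\le-c_0+C\beta\epsilon$. Since $\beta\epsilon\le K3^{2-K/2}$, we can fix $K$ so that $\partial_s^2W\le-c_0/2$.

The gradients of $u$ and $v$ have norm at most one, and their Laplacians are at most $\beta$ in absolute value. So the Laplacian of $W$ is at most $C\beta$. For $Q=\mu ss^\top+(1-\mu)I\in\mathcal C_d(\mu)$ we obtain

$$\operatorname{tr}(QD^2W)\le-\mu c_0/2+CK(1-\mu)\ln d<0$$

when $c_*$ is small. This proves the claim.

Let $m(R)=\min_{N\le R}U$ and $\eta=(m(1)-m(16))/3$. If $\eta>0$, the claim shows that $U+\eta W$ attains its minimum over $\{1\le N\le16\}$ on the boundary. By (11), it is at least $m(1)+\eta=m(16)+4\eta$ there. Using (11) again, we get

$$m(4)\ge m(16)+\tfrac32\eta=\tfrac12\big[m(1)+m(16)\big].$$

This also holds trivially if $\eta=0$.

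The same argument applies to $U(4^j\,\cdot)$ for every $j\in\mathbb Z$. Hence $j\mapsto m(4^j)$ is a positive concave sequence on $\mathbb Z$, and so it is constant. Letting $j\to-\infty$ shows that $U$ has a global minimum at the origin. Since $I\in\mathcal C_d(\mu)$, the function $U$ is superharmonic, and therefore constant. $\square$

Both examples below use the following fact. If $0<\nu\le1$ and $c>0$, there is no $f\in C^1[0,\infty)$ such that

$$f'+\nu f/r>0\quad\text{and}\quad f'+\nu f/r\ge cf^2\qquad\text{for all }r>0.\tag{12}$$

Indeed, $F=r^\nu f$ would be positive for $r>0$ and would satisfy $(-1/F)'\ge cr^{-\nu}$. The integral of the right-hand side over $[1,\infty)$ is infinite, while that of the left-hand side is at most $1/F(1)$.

**Example 1.** *Let $d\ge2$ and $0<\kappa\le1$. On $\{\kappa I\preceq Q\preceq I\}$, the estimator $y$ is dominated if and only if $(d-1)\kappa>1$.*

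If $(d-1)\kappa>1$, apply Lemma 1 to $x/\|x\|^2$, as in Bock (1975). Conversely, suppose that (4) holds. Let $f(r)$ be the average of $n^\top h(rn)$ over unit vectors $n$, and use $Q=\kappa I+(1-\kappa)nn^\top$ at the point $rn$. The average of $\operatorname{div}_Qh$ is then $f'+(d-1)\kappa f/r$. So (12) holds with $\nu=(d-1)\kappa$ and $c=1/2$, which forces $\nu>1$.

**Example 2.** *There is a class of $4\times4$ correlation matrices on which $y$ is admissible, although every matrix in its closure has rank at least three.*

Let $n=(\cos\phi_1,\sin\phi_1,\cos\phi_2,\sin\phi_2)^\top$, $t_j=\partial n/\partial\phi_j$, and $Q_\phi=nn^\top+t_1t_1^\top+t_2t_2^\top$. This is a correlation matrix of rank three. Take

$$\mathcal Q=\{(1-s)Q_\phi+sI:\ \phi\in[0,2\pi]^2,\ 0<s\le1\}.$$

Suppose that (4) holds, and let $f(r)$ be the average of $n^\top h(rn)$ over $\phi$. Integration by parts in $\phi_1$ and $\phi_2$ shows that the average of $(\operatorname{div}_{Q_\phi}h)(rn)$ is $f'+f/r$. Then (12) holds with $\nu=1$ and $c=1/4$, which is impossible.
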